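\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\lECE}{\ell_2\textnormal{-}\mathrm{ECE}}
\newcommand{\rankECE}{\mathrm{rankECE}}
\newcommand{\wCE}{\mathrm{wCE}}
\newcommand{\dCE}{\underline{\mathrm{dCE}}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Plug}{\mathrm{Plug}}
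\newcommand{\rmd}{\,\mathrm{d}}

\title{A Resampling Approach for Characterizing\\ Testable Calibration Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Calibration Error (ECE) of a predictive model cannot be estimated without assumptions, and many substitutes have been proposed that can. We ask which measures have this property, known as testability, and whether one of them is the strongest. We prove that if a measure is Lipschitz under contamination of the data distribution, and any method estimates it from $n$ observations, then evaluating it on the empirical distribution succeeds with order $n\log n$ observations. This holds on any sample space, with no symmetry or other structure, and the logarithm is necessary. For weighted calibration errors, the plug-in estimator is minimax up to a polylogarithmic factor for every class of weights. For binary outcomes, we show that the rankECE of Chatterjee and Barber is universal: at every distribution with nonatomic forecasts, it dominates, up to vanishing terms, every testable lower bound on ECE that is stable under contamination and under monotone relabeling of the forecasts. This gives an exact criterion for which miscalibration such measures can reveal. With three or more classes, no measure with the same stability is both testable and consistent for ECE.
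\end{abstract}

\section{Introduction}

Probabilistic forecasts inform decisions in medicine, finance and many other fields, and their users need to know whether the reported numbers can be taken at face value. For a binary outcome $Y$ and a forecast $Z=f(X)\in[0,1]$, the basic requirement is calibration, $\E[Y\mid Z]=Z$. Writing $P$ for the law of $(Z,Y)$, departures from calibration are usually summarized by
\begin{equation}
\lECE(P)=\E\big[(\E[Y\mid Z]-Z)^2\big].
\end{equation}
No estimator of this quantity is accurate for all $P$ \cite{gupta,lee,abb}. An assumption-free audit must therefore use a weaker measure that is \emph{testable} \cite{rossellini}, meaning that it can be estimated uniformly over all distributions.

Testable measures have mostly been designed and analyzed one at a time. This leaves open whether some measure not yet invented, paired with a sufficiently clever estimator, could reveal much more than the known ones. In this work we study all of them at once, under continuity conditions that ECE itself satisfies.

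\subsection{Background and Related Works}

\subsubsection{Testable measures of calibration}
Examples of testable measures include binned ECE, the distance from calibration \cite{blasiok}, the cutoff calibration error \cite{rossellini}, and measures designed for decision-making \cite{gstt,bairaktari}. Many are weighted calibration errors in the sense of \cite{gopalan}.

Our starting point is the proposal of Chatterjee and Barber \cite{cb}. Sort $N$ i.i.d.\ observations by forecast, breaking ties at random, and let $\xi_{(1)},\dots,\xi_{(N)}$ be the residuals $Y-Z$ in that order. They define
\begin{equation}\label{eq:rank}
\rankECE_N(P)=\E\Big[\frac1N\sum_{i=1}^{N-1}\xi_{(i)}\xi_{(i+1)}\Big].
\end{equation}
They show that it lies in $[0,\lECE(P)]$, converges to $\lECE(P)$, and can be estimated at rate $N^{-1/2}$. It is also at least the binned ECE of any partition into $K$ intervals, minus $4K/N$. They close with two questions. Is there a sharp description of the miscalibration that finite samples can reveal, in place of their bounded variation condition? And does the construction extend to multivariate forecasts?

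\subsubsection{Lower bounds for estimating functionals}
The hardness proof for ECE in \cite{abb,cb} compares $P$ with the empirical distribution of $N$ draws from $P$. A sample of size $n$ cannot tell them apart when $N\gg n^2$, because it contains no repeated points. We reduce $n^2$ to $n\log n$ by allowing a small contamination.

The order $n\log n$ is familiar from discrete distributions. For entropy, $\ell_1$ distance and other additive functionals, the best estimator with $n$ observations performs like the plug-in estimator with $n\log n$ \cite{vv,jvhw,wy,jhw,ho}. The closest general converse that we know is due to Valiant \cite{valiant}. For continuous properties of distributions on a finite set that are \emph{invariant under all permutations}, he showed that a canonical tester is optimal up to a subpolynomial factor. Calibration measures are in general neither additive nor permutation invariant.

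Outside that setting, lower bounds of this order are known for particular problems. These include Besov integral probability metrics \cite{liang}, Wasserstein distances \cite{nwr}, and testing various hypothesis classes \cite{bfh}. Like these works, we rely on moment matching \cite{lns,cl,wy}. The new step is to apply it to the masses of independent pieces of an arbitrary distribution, so that nothing needs to be known about the form of the functional.

\subsection{Our Contributions}
Our main tool is a resampling theorem (Theorem~\ref{thm:resample}) that holds on any sample space. It yields a characterization of testability: for every measure that is Lipschitz in total variation, no estimator improves on the sample size of the plug-in estimator by more than a logarithmic factor at fixed accuracy (Theorem~\ref{thm:plug}). For weighted calibration errors we prove a corresponding statement about rates, for every class of weights (Theorem~\ref{thm:weighted}).

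We then extend the comparison of \cite{cb} from binned ECE to all testable measures that are stable in the way ECE is (Theorem~\ref{thm:universal}). For this class of measures we answer both of their questions. Miscalibration can be measured with $n$ observations if and only if $\rankECE_{\lceil n\log n\rceil}$ stays away from zero (Corollary~\ref{cor:visible}), and no multiclass analogue of $\rankECE$ exists (Proposition~\ref{prop:multi}).

Sections~\ref{sec:resample}, \ref{sec:test} and \ref{sec:compare} present these results in that order, and the appendices contain the proofs. Throughout, $C$ and $c$ are positive universal constants whose values may change between occurrences.

\section{A Resampling Theorem for Robust Measures}\label{sec:resample}

Observations take values in a standard Borel space $\Omega$. They may be pairs $(Z,Y)$ with any number of classes, or pairs $(X,Y)$. We regard a calibration measure as a measurable real functional $\Delta$ defined on all distributions on $\Omega$. With $\TV(P,Q)=\sup_S|P(S)-Q(S)|$, we call $\Delta$ \emph{$L$-robust} if
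\begin{equation}
|\Delta(P)-\Delta(Q)|\le L\,\TV(P,Q)\quad\text{for all }P,Q.
\end{equation}
In words, changing a small fraction of the population changes the measure only slightly.

Any supremum of expectations of uniformly bounded functions is robust. For example,
\[
\lECE(P)=\sup_{|g|\le1}\E\big[2g(Z)(Y-Z)-g(Z)^2\big]
\]
is $4$-robust. Restricting $g$ shows the same for binned ECE with any fixed bins. The $\ell_1$-ECE and all weighted calibration errors with bounded weights are robust, as is $\rankECE_N$ (Lemma~\ref{lem:stable}).

We quantify testability by the minimax error
\[
\Opt_n(\Delta)=\inf_{\widehat\Delta}\ \sup_P\ \E_{P^n}\big|\widehat\Delta-\Delta(P)\big|,
\]
where the estimator $\widehat\Delta$ may be randomized. For a random distribution $Q$, we write $\E[Q^n]$ for the law obtained by drawing $Q$ and then drawing $n$ i.i.d.\ observations from it. The following result is proved in Appendix~\ref{app:resample}.

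\begin{theorem}\label{thm:resample}
Let $n\ge1$ be an integer and $N\ge2$ a real number. Let $A_1,\dots,A_B$ be independent random distributions on $\Omega$, and let $p_1,\dots,p_B\in(0,1/N]$ sum to one. Put $A=\sum_bp_bA_b$ and $P=\E[A]$. There are random distributions $Q_0$ and $Q_1$, defined jointly with $A$, such that
\begin{equation}\label{eq:coupling}
\E\,\TV(Q_0,P)+\E\,\TV(Q_1,A)+\TV\big(\E[Q_0^n],\E[Q_1^n]\big)\le\frac{Cn\log N}{N}.
\end{equation}
Consequently, every $L$-robust $\Delta$ satisfies
\begin{equation}\label{eq:lln}
\E\,|\Delta(A)-\Delta(P)|\le2\,\Opt_n(\Delta)+\frac{CLn\log N}{N}.
\end{equation}
\end{theorem}

The distributions $A$ and $P$ may be mutually singular, so robustness alone says nothing about \eqref{eq:lln}. The idea of the proof is that a single draw from $A_b$ has the same law as a draw from $\E[A_b]$. Only pieces that are sampled at least twice can distinguish $A$ from $P$. To cancel this evidence, we enlarge a few randomly chosen pieces, and let some of them use $A_b$ and the others $\E[A_b]$.

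\section{Characterizing Testability}\label{sec:test}

\subsection{Testability and the plug-in estimator}
Let $\widehat P_N$ be the empirical distribution of $N$ i.i.d.\ draws from $P$, and define
\[
\Plug_N(\Delta)=\sup_P\ \E\,\big|\Delta(\widehat P_N)-\Delta(P)\big|.
\]
In Theorem~\ref{thm:resample}, take $B=N$, $p_b=1/N$, and $A_b$ the point mass at the $b$th draw. Then $A=\widehat P_N$, which gives the second inequality below. The first holds by definition.

\begin{theorem}\label{thm:plug}
For every $L$-robust $\Delta$ and all integers $n\ge1$ and $N\ge2$,
\[
\Opt_N(\Delta)\ \le\ \Plug_N(\Delta)\ \le\ 2\,\Opt_n(\Delta)+\frac{CLn\log N}{N}.
\]
In particular, if each $\Delta_n$ is $L$-robust and $\Opt_n(\Delta_n)\to0$, then $\Plug_{N}(\Delta_n)\to0$ whenever $N/(n\log n)\to\infty$.
\end{theorem}

Up to one logarithmic factor in the sample size, a robust measure is thus testable exactly when its empirical version converges. To prove a lower bound against all estimators, it is enough to exhibit a single distribution at which the plug-in estimator fails. Remark~\ref{rmk:sharp} shows that the logarithm is needed.

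\begin{remark}
Robustness cannot be dropped. The functional $\min\{1,K\sum_\omega P(\{\omega\})^2\}$ can be estimated to any fixed accuracy from $O(\sqrt K)$ observations by counting collisions \cite{gr}. Yet its plug-in value is $1$ whenever $N\le K$, even if its true value is $0$.
\end{remark}

\subsection{Rates for weighted calibration errors}
Theorem~\ref{thm:plug} is sharpest at fixed accuracy. For weighted calibration errors we can also compare rates of convergence.

Let $Y$ take values among the standard basis vectors of $\R^d$, and fix a predictor $f$ from $\cX$ to the probability simplex. For a countable class $\cW$ of measurable weights $w:\cX\to[-1,1]^d$ and a law $P$ of $(X,Y)$, put
\[
\wCE_\cW(P)=\sup_{w\in\cW}\big|\E\langle w(X),Y-f(X)\rangle\big|.
\]
Weights that depend only on $f(X)$ give the $\ell_1$-binned, cutoff, smooth and kernel calibration errors. General weights give multicalibration errors. Countability serves only to ensure measurability.

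\begin{theorem}\label{thm:weighted}
Suppose every coordinate of $f$ is at least $\delta>0$. Then for every class $\cW$ and every $n\ge2$,
\[
\frac{c\,\delta}{(\log n)^{5/2}}\ \Plug_n(\wCE_\cW)\ \le\ \Opt_n(\wCE_\cW)\ \le\ \Plug_n(\wCE_\cW).
\]
\end{theorem}

The proof is in Appendix~\ref{app:weighted}. It needs no entropy or smoothness condition on $\cW$. For fixed $\delta$, no debiasing method can therefore improve the worst-case rate of any weighted calibration error by a power of $n$. When $d=2$ and $f\equiv(1/2,1/2)$, the functional is an integral probability metric between the two classes, weighted by their frequencies. In the distribution-free setting, the theorem shows that the phenomenon found in \cite{liang,nwr} for smoothness classes holds for every bounded class, at the price of a larger power of the logarithm.

\section{Comparing $\rankECE$ and Other Testable Measures}\label{sec:compare}

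\subsection{$\rankECE$ as the strongest stable measure}
We return to laws $P$ of $(Z,Y)$ with binary $Y$. For an increasing homeomorphism $h$ of $[0,1]$, let $P^h$ be the law of $(h(Z),Y)$. We call $\Delta$ \emph{$L$-stable} if it is $L$-robust and
\begin{equation}\label{eq:stable}
|\Delta(P^h)-\Delta(P)|\le L\,\E_P|h(Z)-Z|\quad\text{for all }P\text{ and all such }h.
\end{equation}
That is, moving the forecasts slightly without changing their order has little effect on the measure.

The $\ell_1$- and $\ell_2$-ECE are stable, since $\E[Y\mid h(Z)]=\E[Y\mid Z]$. So are the cutoff and smooth calibration errors, the largest binned ECE over all partitions into $K$ intervals, and $\rankECE_N$. In each case $L$ is a universal constant, independent of $K$ and $N$. Binned ECE on one fixed grid does not satisfy \eqref{eq:stable}, but it is bounded by the maximum over partitions.

The next theorem, proved in Appendix~\ref{app:universal}, compares every stable measure with $\rankECE$.

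\begin{theorem}\label{thm:universal}
Let $\Delta$ be $L$-stable with $L\ge1$, let $n\ge1$ and $N\ge2$, and put
\[
\varepsilon=2\,\Opt_n(\Delta)+\frac{CLn\log N}{N}.
\]
The following hold at every $P$ under which $Z$ is nonatomic.
\begin{itemize}
\item[(a)] If $\Delta\le\lECE$ on all distributions, then $\rankECE_N(P)\ge\Delta(P)-\varepsilon$.
\item[(b)] If $\Delta$ vanishes on calibrated distributions, then $\Delta(P)\le L\sqrt{\rankECE_N(P)+C/N}+\varepsilon$.
\end{itemize}
\end{theorem}

This comparison holds distribution by distribution. Suppose that a stable lower bound on ECE is testable with $n$ observations, and take $N\gg n\log n$. By part (a), $\rankECE_N$ is at least as close to ECE, up to $o(1)$, even if the competitor was designed with the true $P$ in mind. By part (b), any decision-theoretic guarantee that follows from a small value of a stable testable calibration measure also follows from a small value of $\rankECE_N$.

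\subsection{Which miscalibration can be measured}
Let $(P_n)$ be a sequence of distributions with nonatomic forecasts. We say that its miscalibration is \emph{visible} if, for some fixed $L$, there are $L$-stable measures $\Delta_n$ that vanish on calibrated distributions and satisfy
\[
\liminf_{n\to\infty}\ \big\{\Delta_n(P_n)-2\,\Opt_n(\Delta_n)\big\}>0.
\]
This says that, with $n$ observations, the error bars around $\Delta_n(P_n)$ and around zero stay apart. The measures may depend on the sequence.

Theorem~\ref{thm:universal} gives a necessary condition for visibility. For the converse we use an extrapolation in the style of Good and Toulmin \cite{gt,osw}. It and the corollary are proved in Appendix~\ref{app:visible}.

\begin{lemma}\label{lem:extrap}
For $M\ge n\ge4$, we have $\Opt_n(\rankECE_M)\le\exp\big(-\frac{n\log n}{16M}\big)+Cn^{-1/4}$.
\end{lemma}

\begin{corollary}\label{cor:visible}
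The miscalibration of $(P_n)$ is visible if and only if
\[
\liminf_{n\to\infty}\ \rankECE_{\lceil n\log n\rceil}(P_n)>0.
\]
\end{corollary}

The criterion is thus $\rankECE$ itself. Total variation cannot play this role, since a tiny rapid oscillation added to the residual makes its variation arbitrarily large while barely changing any robust measure.

\begin{example}\label{ex:wave}
Consider the square-wave residual of \cite[Example 4.1]{cb}, with amplitude $1/4$ and $m$ periods. Their Lemma C.2 gives
\[
\frac1{16}-\frac{m+1}{N}\le\rankECE_N\le\frac{N^2}{32m^2}.
\]
Multiplying $N$ by a constant does not affect whether $\rankECE_N$ stays away from zero (Lemma~\ref{lem:fourier}). Hence a sequence of such waves is visible exactly when $m=O(n\log n)$.
\end{example}

\begin{remark}\label{rmk:sharp}
In Theorems~\ref{thm:plug} and \ref{thm:universal}(a), the factor $\log N$ cannot be replaced by $o(\log N)$. Take $\Delta=\rankECE_M$ with $M=\lceil cn\log n\rceil$, where $c$ is small enough that $\Opt_n(\Delta)\le1/100$ for large $n$. Let $N=o(M)$.

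For the square wave with $m=\lfloor M/64\rfloor$, we have $\Delta\ge3/64-o(1)$ while $\rankECE_N\to0$. For the plug-in estimator, let $P$ be calibrated with $Z$ uniform on $[1/3,2/3]$. In a sorted sample of size $M$ from $\widehat P_N$, at least $M-N$ adjacent pairs repeat an observation, and each has product at least $1/9$. So $\Delta(\widehat P_N)\ge1/9-o(1)$, while $\Delta(P)=0$.
\end{remark}

\subsection{Three or more classes}
Now let $Z$ lie in the probability simplex in $\R^d$, and write $|z-z'|=\frac12\|z-z'\|_1$. Define stability by \eqref{eq:stable}, with $h$ ranging over the homeomorphisms of the simplex that fix its boundary pointwise. For $d=2$ this is the earlier definition, and ECE is stable for every $d$.

Following \cite{blasiok}, the lower distance from calibration $\dCE(P)$ is the infimum of $\E|Z-Z'|$ over all triples $(Z,Z',Y)$ with $(Z,Y)\sim P$ and $\E[Y\mid Z']=Z'$. The next result is proved in Appendix~\ref{app:multi}.

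\begin{proposition}\label{prop:multi}
Let $d\ge3$, and let $\Delta$ be $L$-stable and vanish on calibrated distributions. If $Z$ is nonatomic and lies in the interior of the simplex under $P$, then for every $n$,
\[
\Delta(P)\le L\,\dCE(P)+4\,\Opt_n(\Delta).
\]
\end{proposition}

Let $Z$ be uniform on a tiny ball around the center of the simplex, and let $Y$ be a function of $Z$ that takes each class with probability $1/d$. Then ECE is of constant order while $\dCE$ is arbitrarily small. Hence, for $d\ge3$ and fixed $L$, no sequence of $L$-stable measures that vanish on calibrated distributions can satisfy $\Opt_n(\Delta_n)\to0$ and converge to ECE at every distribution. For $d=2$, $\rankECE_n$ has all of these properties.

\section{Discussion}
We have shown that, for robust measures, assumption-free estimation is essentially plug-in estimation. For binary outcomes, this leaves no room for a stable testable measure substantially stronger than $\rankECE$. For more classes, an extension that is testable and consistent for ECE has to give up stability, for instance by relying on a choice of coordinates or of a metric.

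Our results concern the measurement of miscalibration. A test of exact calibration can respond to signals that vanish with $n$, as in the related two-sample problem \cite{dkn}, and Corollary~\ref{cor:visible} does not limit such tests.

Two questions remain. We do not know the best power of the logarithm in Theorem~\ref{thm:weighted}, or whether its dependence on $\delta$ can be removed. It would also be useful to find a smaller group of transformations of the simplex, such as one acting on coordinates, for which a strongest testable measure exists and is consistent for ECE.

{\small
\begin{thebibliography}{99}
\bibitem{abb} A. N. Angelopoulos, R. F. Barber and S. Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
\bibitem{bairaktari} K. Bairaktari, L. Hu, H. L. Nguyen and J. Ullman. Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.
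\bibitem{bfh} E. Blais, R. Ferreira Pinto Jr.\ and N. Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.
\bibitem{blasiok} J. B{\l}asiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. \emph{STOC}, 2023.
\bibitem{cl} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{cb} A. Chatterjee and R. F. Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.
\bibitem{dkn} I. Diakonikolas, D. M. Kane and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{FOCS}, 2015.
\bibitem{gr} O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{gt} I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 1956.
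\bibitem{gopalan} P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem{gstt} P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala. Efficient calibration for decision making. arXiv preprint, 2025.
\bibitem{gupta} C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. \emph{NeurIPS}, 2020.
\bibitem{ho} Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. \emph{ICML}, 2020.
\bibitem{jhw} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{jvhw} J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{lee} D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. \emph{J. Mach. Learn. Res.}, 2023.
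\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{liang} T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.
\bibitem{nwr} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 2022.
\bibitem{osw} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem{rossellini} R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren and R. Willett. Can a calibration metric be both testable and actionable? \emph{COLT}, 2025.
\bibitem{vv} G. Valiant and P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem{valiant} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 2011.
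\bibitem{wy} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.
\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{thm:resample}}\label{app:resample}

We write $\|\cdot\|$ for the total variation norm of a signed measure, so that $\|P-Q\|=2\TV(P,Q)$. We begin with a classical property of Chebyshev interpolation.

\begin{lemma}\label{lem:quad}
Let $D\ge1$ be an integer, $T>0$ and $0<\tau\le T/D^2$. There are $t_1,\dots,t_D\in[\tau,T]$ and $c_1,\dots,c_D\in\R$ with $\sum_j|c_j|\le2D^2\tau/T$ such that every polynomial $q$ of degree at most $D$ satisfies
\[
q(\tau)-q(0)=\sum_{j=1}^Dc_j\big(q(t_j)-q(0)\big).
\]
\end{lemma}

\begin{proof}
Let $t_j=T\sin^2(j\pi/2D)$ for $0\le j\le D$, so that $t_0=0$ and $t_1\ge T/D^2\ge\tau$. Let $c_j=\prod_{i\ne j}(\tau-t_i)/(t_j-t_i)$. The identity is Lagrange interpolation applied to $q-q(0)$.

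We have $c_0\le1$, and $(-1)^{j-1}c_j\ge0$ for $j\ge1$. Let $q_*(t)=\mathsf T_D(1-2t/T)$, where $\mathsf T_D$ is the Chebyshev polynomial. Since $q_*(t_j)=(-1)^j$, interpolation gives $q_*(\tau)=c_0-\sum_{j\ge1}|c_j|$. As $|\mathsf T_D'|\le D^2$ on $[-1,1]$, we obtain $\sum_{j\ge1}|c_j|\le1-q_*(\tau)\le2D^2\tau/T$.
\end{proof}

\paragraph{Two easy cases.}
Set
\[
m=4n,\qquad D=\lceil\log_2N\rceil,\qquad T=D/12,\qquad\rho=24Dm/N.
\]
Note that $\rho\le Cn\log N/N$. If $\rho>1$, the choice $Q_0=P$, $Q_1=A$ satisfies \eqref{eq:coupling}.

The same choice works if $n\le4\log N$. Indeed, generate each observation by first drawing an index $b$ with probability $p_b$. Given that the $n$ indices are distinct, the samples from $\E[A^n]$ and $P^n$ have the same law, by independence of the $A_b$. A repeated index has probability at most $n^2/(2N)\le2n\log N/N$.

From now on, assume $\rho\le1$ and $n>4\log N$.

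\paragraph{An identity for one piece.}
Fix $b$, and write $P_b=\E[A_b]$ and $\tau=mp_b$. Since $\tau\le\rho/(24D)\le T/D^2$, Lemma~\ref{lem:quad} gives nodes $t_j\in[\tau,T]$ and coefficients with $\sum_j|c_j|\le\rho$.

Let $\Lambda_1(t)$ be the law of a Poisson process with intensity $tA_b$, averaged over $A_b$. Let $\Lambda_0(t)$ be the law of a Poisson process with intensity $tP_b$. Conditioning on the number of points,
\[
F(t):=\Lambda_1(t)-\Lambda_0(t)=e^{-t}\sum_{k\ge2}\frac{t^k}{k!}\,v_k,\qquad\|v_k\|\le2,
\]
where $v_k$ is $\E[A_b^k]-P_b^k$, viewed as a signed measure on point configurations. The terms $k=0$ and $k=1$ vanish, the latter because $\E[A_b]=P_b$. Hence $H(t)=F(t)/t$ has a power series $\sum_{i\ge1}t^iu_i$ with no constant term, and
\[
\|u_i\|\le\sum_{k=2}^{i+1}\frac{2}{k!\,(i+1-k)!}\le\frac{2\cdot2^i}{i!}.
\]
On $[0,T]$, the terms of degree above $D$ have total norm at most $2\sum_{i>D}(2eT/i)^i\le2\cdot2^{-D}\le2/N$. Lemma~\ref{lem:quad} applies exactly to the remaining terms. With $w_j=\tau c_j/t_j$, we conclude that
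\begin{equation}\label{eq:cancel}
\Big\|F(\tau)-\sum_jw_jF(t_j)\Big\|=\tau\Big\|H(\tau)-\sum_jc_jH(t_j)\Big\|\le\frac{2\tau(1+\rho)}{N}\le\frac{4\tau}{N}.
\end{equation}

\paragraph{The construction.}
Independently for each $b$, and independently of $A_1,\dots,A_B$, choose a pair of finite measures
\[
(\mu_{1,b},\mu_{0,b})=
\begin{cases}
(\tau A_b,\ \tau P_b)&\text{with probability proportional to }1,\\
(t_jP_b,\ t_jA_b)&\text{with probability proportional to }\max(w_j,0),\\
(t_jA_b,\ t_jP_b)&\text{with probability proportional to }\max(-w_j,0),
\end{cases}
\]
where $j$ ranges over $1,\dots,D$. Here $\tau$ and $w_j$ depend on $b$, and the normalizing constant is $1+\sum_j|w_j|\ge1$. For $i\in\{0,1\}$, put $\mu_i=m^{-1}\sum_b\mu_{i,b}$ and $Q_i=\mu_i/\mu_i(\Omega)$.

Since $t_j\ge\tau$,
\[
\E\|\mu_{1,b}-\tau A_b\|\le\sum_j|w_j|(t_j+\tau)\le2\tau\rho.
\]
Summing over $b$ gives $\E\|\mu_1-A\|\le2\rho$. Likewise, $\E\|\mu_0-P\|\le2\rho$. Normalization at most doubles these distances, so
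\begin{equation}\label{eq:close}
\E\,\TV(Q_1,A)\le2\rho,\qquad\E\,\TV(Q_0,P)\le2\rho.
\end{equation}

\paragraph{The two samples have nearly the same law.}
Consider Poisson processes with intensities $\mu_{1,b}$ and $\mu_{0,b}$. By construction, their unconditional laws differ by
\[
\frac{F(\tau)-\sum_jw_jF(t_j)}{1+\sum_j|w_j|}.
\]
The processes for different $b$ are independent. Superposing them and using \eqref{eq:cancel}, the unconditional laws of the Poisson processes with intensities $m\mu_1$ and $m\mu_0$ are within $2m/N$ in $\TV$.

Given $\mu_i$, such a process consists of the first $M_i$ terms of an i.i.d.\ sequence from $Q_i$, where $M_i$ is an independent Poisson variable with mean $m\mu_i(\Omega)$. List its points in random order and keep the first $n$, returning a failure symbol if $M_i<n$. The law of the result is within $\P(M_i<n)$ of $\E[Q_i^n]$. By Markov's inequality and a Chernoff bound,
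\[
\P(M_i<n)\le\P\big(\mu_i(\Omega)<\tfrac12\big)+\P\big(\mathrm{Poisson}(2n)<n\big)\le4\rho+e^{-n/4}\le4\rho+\frac1N.
\]
Therefore $\TV(\E[Q_0^n],\E[Q_1^n])\le8\rho+(2m+2)/N$. Together with \eqref{eq:close}, this proves \eqref{eq:coupling}.

\paragraph{Proof of \eqref{eq:lln}.}
The range of $\Delta$ lies in an interval of length $L$. Let $\widehat\Delta$ be an estimator with worst-case error $\eta$, which we may clip to that interval. Let $S_i$ be a sample of size $n$ from $Q_i$. Then
\begin{align*}
\E|\Delta(A)-\Delta(P)|&\le L\,\E\,\TV(Q_1,A)+\eta+\E|\widehat\Delta(S_1)-\Delta(P)|,\\
\E|\widehat\Delta(S_1)-\Delta(P)|&\le\E|\widehat\Delta(S_0)-\Delta(P)|+L\,\TV\big(\E[Q_0^n],\E[Q_1^n]\big),\\
\E|\widehat\Delta(S_0)-\Delta(P)|&\le\eta+L\,\E\,\TV(Q_0,P).
\end{align*}
Combine these with \eqref{eq:coupling}, and let $\eta$ decrease to $\Opt_n(\Delta)$.\qed

\section{Proof of Theorem \ref{thm:weighted}}\label{app:weighted}

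Only the lower bound needs proof. We find a scale at which spreading a random residual over twice as many points makes the calibration error noticeably larger. We then hide the difference between the dense and the sparse residual by matching moments.

\paragraph{A complexity parameter.}
In this appendix, $\|\cdot\|$ is the supremum norm over $\cW$. Let $\psi(x,y)$ be the function $w\mapsto\langle w(x),y-f(x)\rangle$, so that $\wCE_\cW(P)=\|\E\psi(X,Y)\|$. With independent uniform signs $\epsilon_i$, define
\[
\alpha(K)=\sup\Big\{\E\Big\|\sum_{i=1}^K\epsilon_i\lambda_i\psi(x_i,y_i)\Big\|:\ \sum_i\lambda_i^2\le1,\ (x_i,y_i)\text{ arbitrary}\Big\}.
\]
In Banach space terms, this is a type 2 constant computed with $K$ vectors. It is nondecreasing in $K$, and $\alpha(1)=\sup\|\psi\|$, which we may assume is positive. Splitting the sum into $j$ groups gives $\alpha(jK)\le\sqrt j\,\alpha(K)$. Symmetrization gives $\Plug_n\le2\alpha(n)/\sqrt n$. So, with $D=\lceil2\log n\rceil$, it suffices to show that
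\begin{equation}\label{eq:goal}
\Opt_n\ge\frac{c\,\delta\,\alpha(n)}{D^{5/2}\sqrt n}.
\end{equation}

\paragraph{A two-point bound.}
For $b\in[-\delta,1]$, the vector $f(x)+b(y-f(x))$ is a distribution for $Y$. Under it, $\E\psi(x,Y)=b\,\psi(x,y)$. Its density with respect to $f(x)$ is $1+b\varphi$, where $\varphi$ has mean zero and variance at most $1/\delta$ under $f(x)$.

Take $X\equiv x$, and compare $b=0$ with $b=\sqrt{\delta/(4n)}$. The $\chi^2$ divergence between the samples is at most $e^{1/4}-1$, so Le Cam's method gives
\begin{equation}\label{eq:twopoint}
\Opt_n\ge c\,\alpha(1)\sqrt{\delta/n}.
\end{equation}
This proves \eqref{eq:goal} for $n<7$, so assume $n\ge7$.

\paragraph{Choosing the scale.}
Let $K_0$ be the power of two in $(n/2D,\,n/D]$, and put $a=\alpha(K_0)$. Then $\alpha(n)\le\sqrt{2D}\,a$. If $a\le200D\alpha(1)$, then \eqref{eq:twopoint} implies \eqref{eq:goal}. Otherwise, since $\log_2K_0\le D$, there is a power of two $K\in[2,K_0]$ with
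\begin{equation}\label{eq:increment}
\alpha(K)-\alpha(K/2)\ge g:=\frac{a}{2D}\ge100\,\alpha(1).
\end{equation}
Choose $\psi_i=\psi(x_i,y_i)$ and $\lambda_i$, for $i\le K$, with $\sum_i\lambda_i^2=1$ and $\E\|\sum_i\epsilon_i\lambda_i\psi_i\|\ge\alpha(K)-g/10$.

\paragraph{A dense prior and a sparse prior.}
Put $\tau=1/(120D^2)$ and $\rho=1/(20D)$. Apply Lemma~\ref{lem:quad} with $T=D$ and with $3\tau$ in place of $\tau$, so that $\sum_j|c_j|\le\rho$. Write $[t]$ for the point mass at $t$, and $c_j^\pm=\max(\pm c_j,0)$. Define distributions on $[\tau,2D]$ by
\[
\beta_1\propto[\tau]+\sum_j\big(c_j^+[\tau+t_j]+c_j^-[\tau]\big),\qquad
\beta_0\propto[4\tau]+\sum_j\big(c_j^-[\tau+t_j]+c_j^+[\tau]\big).
\]
They have the same normalizing constant and, by the lemma, the same first $D$ moments.

As in \cite{wy}, let $\nu_k(\mathrm dv)=(\tau/v)\beta_k(\mathrm dv)$ for $v>0$, with the remaining mass at zero. Then $\nu_0$ and $\nu_1$ share their first $D+1$ moments, and both have mean $\tau$. Moreover,
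\[
\nu_1(\{\tau\})\ge1-\rho,\qquad\nu_0((0,\infty))\le\tfrac14+\rho\le0.3.
\]

Under prior $k\in\{0,1\}$, draw $V_1,\dots,V_K$ i.i.d.\ from $\nu_k$, together with independent signs $\epsilon_i$. With $\kappa=\delta/10$, set
\[
q_i=\frac{\lambda_i^2+1/K}{2},\qquad b_i=\frac{\kappa\,\epsilon_i\lambda_i\sqrt{V_i}}{q_i\sqrt n}.
\]
Since $q_i\ge|\lambda_i|/\sqrt K$, we have $|b_i|\le\kappa\sqrt{2DK/n}\le\delta$. Define $P$ by choosing index $i$ with probability $q_i$, setting $X=x_i$, and drawing $Y$ from $f(x_i)+b_i(y_i-f(x_i))$. Then
\[
\wCE_\cW(P)=\frac{\kappa S}{\sqrt n},\qquad S=\Big\|\sum_i\epsilon_i\lambda_i\sqrt{V_i}\,\psi_i\Big\|.
\]

\paragraph{The calibration errors are separated.}
Under prior 1, Jensen's inequality in the $V_i$ gives
\[
\E_1S\ge(1-\rho)\sqrt\tau\,\big(\alpha(K)-g/10\big)\ge\sqrt\tau\,\big(\alpha(K)-g/5\big),
\]
because $\rho\,\alpha(K)\le\rho a=g/10$.

Under prior 0, more than $K/2$ of the $V_i$ are nonzero with probability at most $e^{-2K/25}$, by Hoeffding's inequality. Condition on the $V_i$, use the definition of $\alpha$, and apply Cauchy--Schwarz with $\E\sum_i\lambda_i^2V_i=\tau$. This gives
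\[
\E_0S\le\sqrt\tau\,\big(\alpha(K/2)+\alpha(K)e^{-K/25}\big)\le\sqrt\tau\,\big(\alpha(K/2)+g/10\big),
\]
since $\alpha(K)e^{-K/25}\le\sqrt Ke^{-K/25}\alpha(1)\le3\alpha(1)$. By \eqref{eq:increment}, the two means differ by at least $0.7g\sqrt\tau$.

Deleting the $i$th summand changes $S$ by at most $|\lambda_i|\sqrt{V_i}\,\alpha(1)$. The Efron--Stein inequality therefore gives $\Var(S)\le\tau\alpha(1)^2$ under either prior. By Chebyshev's inequality, $S$ is within $0.1g\sqrt\tau$ of its mean with probability at least $0.99$. On these events, the values of $\wCE_\cW$ under the two priors are separated by at least $\gamma=\kappa g\sqrt\tau/(2\sqrt n)$.

\paragraph{The data are indistinguishable.}
Reveal the index $i$ of every observation, which can only increase the distance between the two laws of the data. The counts $M_1,\dots,M_K$ have the same multinomial law under both priors. Given the indices, the labels at different indices are independent.

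The labels at index $i$ have density $\E\prod_{l\le M_i}(1+b_i\varphi(Y_l))$ with respect to the product of the calibrated laws, where the expectation is over $b_i$. The moments of $b_i$ agree under the two priors up to order $D$, and $|b_i|\le\bar b_i:=\kappa|\lambda_i|\sqrt{2D/n}/q_i$. Expand the product and use orthogonality. The squared $L^2$ distance between the two densities is then at most
\[
4\sum_{l>D}\binom{M_i}{l}\big(\bar b_i^2/\delta\big)^l.
\]
We have $\E\binom{M_i}{l}\le(nq_i)^l/l!$ and $nq_i\bar b_i^2/\delta\le4\kappa^2D/\delta\le D/25$. So this bound has expectation at most $4\sum_{l>D}(e/25)^l\le9^{-D}$. Summing over $i$, the two laws of the data are within $K3^{-D}\le0.1$ in $\TV$.

Thresholding an estimator at the middle of the gap gives a test between the priors, whose two error probabilities sum to at least $0.9$. Under one of the priors, the estimator therefore errs by at least $\gamma/2$ with probability at least $0.4$. Hence
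\[
\Opt_n\ge\frac\gamma5\ge\frac{c\,\delta\,a}{D^2\sqrt n}.
\]
Since $a\ge\alpha(n)/\sqrt{2D}$, this proves \eqref{eq:goal}.\qed

\section{Proof of results from Section \ref{sec:compare}}

\subsection{Two lemmas on $\rankECE$}

\begin{lemma}\label{lem:stable}
For every $N\ge2$, $\rankECE_N$ is $6$-stable and vanishes on calibrated distributions.
\end{lemma}

\begin{proof}
Deleting or inserting one observation affects at most three products in \eqref{eq:rank}, each bounded by one. Samples from $P$ and $Q$ can be coupled, with common tie-breaking variables, so that they differ in $N\TV(P,Q)$ places on average. This proves $6$-robustness. An increasing $h$ preserves the order, and changes the sum in \eqref{eq:rank} by at most $2\sum_i|h(Z_i)-Z_i|$, which gives \eqref{eq:stable}. Under calibration, the residuals are independent and centered given the forecasts and their order.
\end{proof}

Let $U\sim\mathrm{Unif}[0,1]$ be the quantile of $Z$, randomized within atoms. Sorting by $U$ is the same as sorting by $Z$ with random tie-breaking. Put $r(u)=\E[Y-Z\mid U=u]$, with $r=0$ outside $[0,1]$, and let $\hat r$ be its Fourier transform. The measure $\sigma(\mathrm d\omega)=|\hat r(\omega)|^2\rmd\omega/(2\pi)$ is symmetric and has mass $\int r^2\le1$. For $\lambda>0$, define
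\[
G(\lambda)=\iint\frac\lambda2e^{-\lambda|u-v|}\,r(u)r(v)\rmd u\rmd v=\int\frac{\lambda^2}{\lambda^2+\omega^2}\,\sigma(\mathrm d\omega).
\]

\begin{lemma}\label{lem:fourier}
The following hold.
\begin{itemize}
\item[(i)] For $N\ge3$, $|\rankECE_N(P)-G(N-2)|\le2/(N-1)$.
\item[(ii)] For $a\ge1$, $G(\lambda)\le G(a\lambda)\le a^2G(\lambda)$.
\item[(iii)] For $s=4/\lambda$, $\ s^{-2}\int_\R\big(\int_y^{y+s}r\big)^2\rmd y\le G(\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\lambda=N-2$. Two observations at quantiles $u$ and $v$ are adjacent with probability $(1-|u-v|)^\lambda$. Hence
\[
\rankECE_N(P)=\iint\frac{\lambda+1}{2}(1-|u-v|)_+^\lambda\,r(u)r(v)\rmd u\rmd v.
\]
The kernels $\frac{\lambda+1}2(1-|t|)_+^\lambda$ and $\frac\lambda2e^{-\lambda|t|}$ are probability densities. Both dominate $\frac\lambda2(1-|t|)_+^\lambda$, which has mass $\lambda/(\lambda+1)$. Their $L^1$ distance is thus at most $2/(\lambda+1)$, and Young's inequality gives the claim.

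(ii) These inequalities hold pointwise for the integrand $\lambda^2/(\lambda^2+\omega^2)$.

(iii) The left side equals $\int(\sin x/x)^2\sigma(\mathrm d\omega)$, with $x=s\omega/2$. We have $\sin^{-2}x\ge x^{-2}+1/3$. This is clear for $|x|\ge\pi$. For $|x|<\pi$, it holds because $\sin^{-2}x-x^{-2}=\sum_{k\ne0}(x-k\pi)^{-2}$ is convex and even, with value $1/3$ at zero. Therefore $(\sin x/x)^2\le(1+x^2/3)^{-1}\le(1+\omega^2/\lambda^2)^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}\label{app:universal}

We compress each of about $N/4$ bins and move it to an independent random position. This barely changes a stable measure, but on average it erases all dependence between $Z$ and $Y$ within each bin.

In both parts we have $\Delta\le L$, and $\rankECE_N\ge0$ by \cite[Proposition 3.1]{cb}. By enlarging $C$, we may thus assume $N\ge12$. Put $s=4/(N-2)$ and fix $\theta\in[0,s)$. Cut $[0,1]$ at the quantiles of $Z$ whose levels lie in $(\theta+s\mathbb Z)\cap(0,1)$. Since $Z$ is nonatomic, this gives points $0=z_0<\dots<z_B=1$ and bins $I_b=(z_{b-1},z_b]$ with probabilities $p_b\in(0,s]$. All but at most two of the $p_b$ equal $s$.

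Let $\bar y_b$ and $\bar z_b$ be the means of $Y$ and $Z$ given $Z\in I_b$. Define $\bar P_\theta$ by choosing bin $b$ with probability $p_b$, drawing the forecast uniformly from $I_b$, and independently drawing a $\mathrm{Bernoulli}(\bar y_b)$ label.

\paragraph{$\Delta$ takes nearly the same value at $P$ and $\bar P_\theta$.}
Fix $\kappa\in(0,1)$, and let $V_1,\dots,V_B$ be i.i.d.\ uniform on $[0,1]$. Put $h(0)=0$ and
\[
h(z)=z_{b-1}+\kappa(z-z_{b-1})+(1-\kappa)V_b\,|I_b|,\qquad z\in I_b.
\]
This map is strictly increasing and sends each bin into itself. For every value of the $V_b$, therefore, $\E_P|h(Z)-Z|\le\sum_bp_b|I_b|\le s$. It also agrees with an increasing homeomorphism outside an arbitrarily small neighborhood of $\{z_0,\dots,z_B\}$, and such neighborhoods have arbitrarily small probability. Robustness and \eqref{eq:stable} then give
\[
|\Delta(P^h)-\Delta(P)|\le Ls.
\]

Let $A_b$ be the law of $(h(Z),Y)$ given $Z\in I_b$. It is a function of $V_b$ alone, so the $A_b$ are independent, and $P^h=\sum_bp_bA_b$. For fixed $z\in I_b$, the point $h(z)$ is uniform on a subinterval of $I_b$ of relative length $1-\kappa$. Hence $\TV(\E[P^h],\bar P_\theta)\le\kappa$. Apply \eqref{eq:lln} with $1/s$ in place of $N$, and let $\kappa\to0$. We obtain
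\begin{equation}\label{eq:blind}
|\Delta(P)-\Delta(\bar P_\theta)|\le2\,\Opt_n(\Delta)+\frac{CLn\log N}{N}\quad\text{for every }\theta.
\end{equation}

\paragraph{Bounding the ECE of $\bar P_\theta$.}
For $z\in I_b$, we have $(\bar y_b-z)^2\le(\bar y_b-\bar z_b)^2+2|I_b|$. The bins with $p_b<s$ have total probability at most $2s$. Thus
\[
\lECE(\bar P_\theta)\le\sum_bp_b(\bar y_b-\bar z_b)^2+2s\le\frac1s\sum_{j\in\mathbb Z}\Big(\int_{\theta+js}^{\theta+(j+1)s}r\Big)^2+4s.
\]
Average over $\theta\in[0,s)$, and use parts (iii) and (i) of Lemma~\ref{lem:fourier}. It follows that, for some $\theta$,
\begin{equation}\label{eq:ecebar}
\lECE(\bar P_\theta)\le\rankECE_N(P)+C/N.
\end{equation}

Part (a) follows from \eqref{eq:blind}, \eqref{eq:ecebar} and $\Delta(\bar P_\theta)\le\lECE(\bar P_\theta)$. For part (b), consider the calibrated distribution with the same forecast law as $\bar P_\theta$. Its $\TV$ distance from $\bar P_\theta$ is the $\ell_1$-ECE of $\bar P_\theta$, which is at most $\lECE(\bar P_\theta)^{1/2}$. Robustness gives $\Delta(\bar P_\theta)\le L\,\lECE(\bar P_\theta)^{1/2}$, and we conclude in the same way.\qed

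\subsection{Proofs of Lemma \ref{lem:extrap} and Corollary \ref{cor:visible}}\label{app:visible}

\paragraph{Proof of Lemma \ref{lem:extrap}.}
Put $m=n/2$, $\lambda=M-2\ge m$, $\beta=(\lambda-m)/(\lambda+m)$ and $D=\lceil(\log n)/8\rceil$. Define $a_0,\dots,a_{D-1}$ by the polynomial identity
\[
\sum_{k<D}a_kw^{k+1}=(1+\beta)\,w\sum_{j<D}\beta^j(1-2w)^j.
\]
Then $\sum_k|a_k|\le3^D$. Take a sample of size $\mathrm{Poisson}(m)$, and consider
\[
\widehat G=\frac1m\sum_{k<D}a_k\sum_i\xi_{(i)}\xi_{(i+k+1)}.
\]
The number of points between quantiles $u<v$ is $\mathrm{Poisson}(m(v-u))$. So $m^{-1}\sum_i\xi_{(i)}\xi_{(i+k+1)}$ has expectation $\iint r(u)r(v)g_k(v-u)\rmd u\rmd v$, where $g_k$ is the Gamma density with shape $k+1$ and rate $m$. The Fourier transform of $g_k$ is $w^{k+1}$, with $w=m/(m+\mathrm i\omega)$. Summing the geometric series gives
\[
\E\widehat G=\int\frac{\lambda}{\lambda+\mathrm i\omega}\Big(1-\beta^D(1-2w)^D\Big)\,\sigma(\mathrm d\omega).
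\]
Since $\sigma$ is symmetric and $|1-2w|=1$,
\[
|\E\widehat G-G(\lambda)|\le\beta^D\le e^{-Dm/\lambda}\le\exp\Big(-\frac{n\log n}{16M}\Big).
\]

Adding one point changes the $k$th inner sum by at most $2k+3\le3D$. The Poincar\'e inequality for Poisson processes then gives $\Var(\widehat G)\le9D^29^D/m\le Cn^{-1/2}$. The Poisson sample size exceeds $n$ with probability at most $e^{-cn}$, and in that case we output zero. Lemma~\ref{lem:fourier}(i) completes the proof.\qed

\paragraph{Proof of Corollary \ref{cor:visible}.}
For $a>0$, let $\gamma(a)=\liminf_n\rankECE_{\lceil an\log n\rceil}(P_n)$. By parts (i) and (ii) of Lemma~\ref{lem:fourier}, we have $\gamma(a)\le a^2\gamma(1)$ for $a\ge1$, and $\gamma(a)\ge a^2\gamma(1)$ for $a\le1$.

Suppose that the measures $\Delta_n$ witness visibility, where we may take $L\ge1$. Theorem~\ref{thm:universal}(b) with $N=\lceil an\log n\rceil$ gives, for every $a\ge1$,
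\[
0<\liminf_n\big\{\Delta_n(P_n)-2\,\Opt_n(\Delta_n)\big\}\le La\sqrt{\gamma(1)}+CL/a.
\]
If $\gamma(1)$ were zero, this would fail for large $a$.

Conversely, suppose $\gamma(1)>0$. Take $\Delta_n=\rankECE_{\lceil an\log n\rceil}$ with $a\le1$, which is admissible by Lemma~\ref{lem:stable}. By Lemma~\ref{lem:extrap},
\[
\liminf_n\big\{\Delta_n(P_n)-2\,\Opt_n(\Delta_n)\big\}\ge a^2\gamma(1)-2e^{-1/(16a)}.
\]
The right side is positive for small $a$.\qed

\subsection{Proof of Proposition \ref{prop:multi}}\label{app:multi}

Let $(Z,Z',Y)$ be any triple in the definition of $\dCE(P)$. Let $V$ be independent and uniform on the simplex. For $\kappa\in(0,1)$, put $Z''=(1-\kappa)Z'+\kappa V$, and let $P''$ be the law of $(Z'',Y)$. Replacing $Y$, with probability $\kappa$, by a class drawn from $V$ makes $Z''$ calibrated. Hence $\Delta(P'')\le L\kappa$.

Draw $N$ i.i.d.\ copies of $(Z,Z'',Y)$. Almost surely, the $Z_i$ are distinct interior points, and so are the $Z_i''$. The interior of the simplex is a connected manifold of dimension at least two. It is a standard fact that, on such a manifold, any ordered tuple of distinct points can be mapped to any other of the same length by a compactly supported homeomorphism. Thus some admissible $h$ sends each $Z_i$ to $Z_i''$, and stability gives
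\[
\Delta(\widehat P_N)\le\Delta(\widehat P''_N)+\frac LN\sum_{i=1}^N|Z_i-Z_i''|.
\]
Take expectations, and apply Theorem~\ref{thm:plug} to both $P$ and $P''$. This yields
\[
\Delta(P)\le L\,\E|Z-Z'|+2L\kappa+4\,\Opt_n(\Delta)+\frac{CLn\log N}{N}.
\]
Let $N\to\infty$ and $\kappa\to0$, and take the infimum over triples.\qed

\end{document}
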